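# How Realistic Must a Statistical Twin Be? The Sharp Exponent for False Coverage Control after Arbitrary Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic datasets with known coefficients, called statistical twins, can be used to calibrate confidence intervals after feature selection. Only their responses can be compared with real data, yet coverage depends on their coefficients. We determine how much agreement between the responses is enough. We consider Gaussian linear regression with known variance, $s$-sparse coefficients, dimension polynomial in $s$, and a design that admits debiasing. Real and synthetic coefficients are drawn from two arbitrary distributions, and the twin is conditioned on the observed response. Suppose that the Kullback–Leibler divergence between the two response distributions is at most $s^\gamma$. If $\gamma<\max(0,\kappa-1/2)$, then twin calibration with an arbitrarily small extra widening asymptotically controls the false coverage rate (FCR) for all rules that select at least $s^\kappa$ features. If $\kappa<1$ and $\gamma>\max(0,\kappa-1/2)$, the FCR can tend to one, even in an orthogonal design. For $\kappa>1/2$, we also prove that every procedure selecting at least $s^\kappa$ features has a diagnostic that certifies its FCR at every fixed coefficient vector, up to arbitrarily small errors in level and width. Its false-alarm exponent is optimal in the worst case. The existence proof is not constructive.

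## 1 Introduction

Confidence intervals for features chosen from the same data tend to miss their targets too often. The false coverage rate (FCR) of Benjamini and Yekutieli (2005) measures this effect by the expected fraction of reported intervals that miss. We study the FCR in the model
$$
y=X\beta+z,\qquad z\sim\mathcal N(0,I_n).
$$
Here $X$ is a fixed $n\times p$ matrix whose columns have norm at most one, and $\beta$ lies in the set $\Theta_s$ of vectors with at most $s$ nonzero entries. In the customary scaling, one unit of $\beta_j$ is $\sigma/\sqrt n$. We allow $p>n$. The targets are the population-based coefficients $\beta_j$ of the selected features.

Simultaneous inference protects against all selection rules, at a cost in length (Berk et al., 2013). Conditional inference requires a description of the selection event (Lee et al., 2016). Leakage bounds apply to arbitrary rules, but are informative only when the selection reveals little about the data used for inference (Banerjee, 2026).

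Wang, Li and Li (2026) proposed TwinPoSI, which reruns the selection on synthetic datasets and widens the intervals until they cover the known synthetic coefficients often enough. Their guarantee assumes that noncoverage among the twins asymptotically dominates noncoverage in reality. They verify this for the LASSO under further conditions. They leave open how to analyze a misspecified generator and how to diagnose failure of the assumption. Both questions face the same obstacle: the assumption concerns unobserved coefficients, whereas a twin can only be judged by its responses.

The closest earlier theory is Bayesian. Posterior calibration is unaffected by selection if the prior is exactly right (Dawid, 1994; Yekutieli, 2012). Empirical Bayes intervals estimate the common distribution of independent effects (Zhao and Hwang, 2012; Xie, 2026). In that setting, closeness of two marginal densities implies closeness of the posterior means (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020; Chen and Wu, 2026). These results concern many independent draws from a mixture of low dimension. We have a single draw from a mixture of growing dimension, with arbitrary dependence among the coefficients. Moreover, the selection rule may seek out the coordinates on which the twin is wrong.

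In this paper, we show that when at least $s^\kappa$ features are selected, the tolerable Kullback–Leibler (KL) divergence between real and synthetic responses has exponent
$$
\gamma^*(\kappa)=\max(0,\kappa-1/2).
$$
The positive results assume that $p$ is polynomial in $s$ and that $X$ admits debiasing (Assumption 1). They allow an arbitrarily small extra widening.

1. If the divergence is at most $s^\gamma$ with $\gamma<\gamma^*(\kappa)$, twins conditioned on the observed response asymptotically calibrate every selection rule (Theorem 1).
2. For each $\kappa<1$ and $\gamma>\gamma^*(\kappa)$, their FCR can tend to one (Theorem 2).
3. For $0<\gamma<\kappa-1/2$, a diagnostic with false-alarm probability $e^{-s^\gamma}$ certifies approximate FCR control at every fixed $\beta$. No larger exponent is possible in general (Theorem 3).

Section 2 defines twin calibration and gives an example in which plug-in twins fail. Section 3 states the three theorems, and Section 4 discusses their limitations. All proofs are in the appendices.

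## 2 Calibration by Statistical Twins

### 2.1 Twin Generators

A *generator* is a probability distribution $\rho$ on $\Theta_s$. We write $\mathbb P_\rho$ and $\mathbb E_\rho$ for the experiment in which $\beta\sim\rho$ and $y=X\beta+z$, with $z$ independent of $\beta$. The response has density $f_\rho(y)=\int\phi(y-X\beta)\rho(d\beta)$, where $\phi$ is the standard Gaussian density. Real data come from an unknown generator $\nu$, and twins come from a known generator $\pi$.

A *procedure* maps $y$ measurably to a selected set $\hat S$ and compact intervals $I_j$, $j\in\hat S$. Any random seeds are held fixed. Let $I^t$ denote $I$ widened by $t\ge0$ at both ends, and define
$$
\operatorname{FCP}(y,\beta;t)=\frac{|\{j\in\hat S:\beta_j\notin I_j^t\}|}{|\hat S|\vee1},
\qquad
\mathcal R_\rho(y;t)=\mathbb E_\rho[\operatorname{FCP}(y,\beta;t)\mid y].
$$
Thus $\mathcal R_\pi$ is the noncoverage rate among twins whose response equals the observed one. For a fixed level $q\in(0,1)$, the *twin correction* is
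$$
T_{\pi,q}(y)=\min\{t\ge0:\mathcal R_\pi(y;t)\le q\}.
$$
An oracle that knows $\nu$ would use $T_{\nu,q}$.

**Definition 1 (Faithful twin).** The twin is *$(k,\epsilon)$-faithful at $y$* if, for every selected set of size at least $k$, every choice of intervals and every $t\ge0$,
$$
\mathcal R_\nu(y;t+\epsilon)\le\mathcal R_\pi(y;t)+\epsilon,
\qquad
\mathcal R_\pi(y;t+\epsilon)\le\mathcal R_\nu(y;t)+\epsilon .
$$

The first inequality is a conditional counterpart of the domination assumption of Wang, Li and Li (2026). The second prevents the twin from being conservative. Since both hold for all selections at once, the selection rule need not be specified in advance.

### 2.2 An Example Where Plug-in Twins Fail

TwinPoSI generates its twins from the point mass at the LASSO estimate. Its domination assumption can fail even when nearly all signals are selected.

**Example 1.** Take the orthogonal example in Section 4.2 of Wang, Li and Li (2026), where $s=\lfloor\sqrt p\rfloor$ and each nonzero coefficient is four times the LASSO penalty. Change only the factor $4$ to $3/2$. Then the FCR of TwinPoSI tends to one.

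Shrinkage moves the signals below the selection threshold of the twins. The twins therefore select almost only null features, whose coefficients are easy to cover. Appendix D gives the proof.

## 3 Theoretical Properties of Twin Calibration

### 3.1 Asymptotic FCR Control

All limits are taken as $s\to\infty$.

**Assumption 1 (Dimension and design).** For a constant $C_0$, we have $s\le p\le s^{C_0}$, and there is a matrix $W\in\mathbb R^{p\times n}$ such that

- every submatrix formed by at most $s^2$ rows of $W$ has operator norm at most $C_0$;
- $\eta:=\max_{i,j}|(WX-I_p)_{ij}|$ satisfies $\eta s\sqrt{\log p}\to0$.

If the smallest eigenvalue of $X^\top X$ is bounded below, the pseudoinverse meets both conditions for every $s\le p$. They also hold with probability tending to one, after rescaling, for independent $\mathcal N(0,\Sigma)$ rows when the eigenvalues of $\Sigma$ are bounded above and below and $s\log p=o(\sqrt n)$. In that case, take $W\propto\Sigma^{-1}X^\top$. Then $\eta=O(\sqrt{\log p/n})$ (Javanmard and Montanari, 2014), and the first condition follows from the Gaussian operator-norm bound and a union bound. The matrix $W$ is used only in the proofs.

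**Theorem 1.** *Suppose that Assumption 1 holds. Fix $\kappa\in[0,1]$, a real number $\gamma<\gamma^*(\kappa)$, and $\epsilon>0$. Uniformly over generators with $\operatorname{KL}(f_\nu\|f_\pi)\le s^\gamma$, the twin is $(s^\kappa,\epsilon)$-faithful with $\mathbb P_\nu$-probability tending to one.*

*In particular, uniformly over these generators and over procedures that select either no features or at least $s^\kappa$ features,*
$$
\mathbb E_\nu\operatorname{FCP}\bigl(y,\beta;T_{\pi,q}(y)+\epsilon\bigr)\le q+o(1).
$$
*If $\epsilon<q$, then also $T_{\pi,q}\le T_{\nu,q-\epsilon}+\epsilon$ with probability tending to one.*

The theorem needs no minimum signal strength, no stability of the selection and no independence among the coefficients. The generators may be mutually singular. It covers two regimes.

For any selection size, a divergence of $s^{-c}$ suffices, however small $c>0$ is. This includes a single feature chosen adversarially from all $p$. Conditioning the twins is unnecessary in this regime. Indeed, integrating Definition 1 and applying Pinsker's inequality compares the unconditional FCR curves.

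For selections of size $k=s^\kappa$ with $\kappa>1/2$, the divergence may grow almost as fast as $k/\sqrt s$. Twins can then be easy to distinguish from real data and still calibrate correctly. This leaves room to learn the generator. If $\pi$ is the uniform mixture of candidates $\pi_1,\dots,\pi_M$, then
$$
\operatorname{KL}(f_\nu\|f_\pi)\le\min_i\operatorname{KL}(f_\nu\|f_{\pi_i})+\log M .
$$
One adequate candidate among $e^{s^\gamma}$ is therefore enough.

### 3.2 Sharpness of the Exponent

**Theorem 2.** *Fix $\kappa\in[0,1)$ and $\gamma>\gamma^*(\kappa)$. Let $n=p=s^2$ and $X=I_p$. For all large $s$, there are generators with $\nu\le e^{s^\gamma}\pi$, and hence $\operatorname{KL}(f_\nu\|f_\pi)\le s^\gamma$, and a procedure that always selects $\lceil s^\kappa\rceil$ features, such that $T_{\pi,q}(y)=0$ for every $y$ but*
$$
\mathbb P_\nu\Bigl(\operatorname{FCP}(y,\beta;t)=1\ \text{ for all }\ t<\tfrac12\sqrt{q\log p}\Bigr)\to1 .
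$$

Beyond the threshold, the twin can report that no correction is needed while every interval misses by the order of a Bonferroni half-width.

The construction shares a short secret among blocks of coefficients, each of which lies at the edge of decodability. The real generator is the twin generator conditioned on one value of the secret. With high probability, the secret makes it possible to decode a block that is otherwise undecodable, and the procedure selects from that block.

### 3.3 Diagnostics for Fixed Coefficients

We now return to a fixed $\beta$, writing $\mathbb E_\beta$ for expectation under its point mass. A *diagnostic* is a measurable function $\psi:\mathbb R^n\to[0,1]$ that gives the probability of approving the reported intervals.

**Theorem 3.** *Fix $0<\epsilon<(1-q)/3$.*

*(i) Suppose that Assumption 1 holds, $\kappa\in(1/2,1]$ and $0<\gamma<\kappa-1/2$. For all large $s$, every procedure has a diagnostic $\psi$ such that, for every $\beta\in\Theta_s$ and every generator $\pi$,*
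$$
\mathbb E_\beta\bigl[\psi(y)\{\operatorname{FCP}(y,\beta;\epsilon)-q\}\bigr]\le3\epsilon, \tag{1}
$$
$$
\mathbb E_\pi[1-\psi(y)]\le e^{-s^\gamma}+\mathbb P_\pi(|\hat S|<s^\kappa)+\epsilon^{-1}\mathbb E_\pi\bigl[(\mathcal R_\pi(y;0)-q)_+\bigr]. \tag{2}
$$

*(ii) If $\kappa\in[0,1)$ and $\gamma>\gamma^*(\kappa)$, then for all large $s$ some procedure in the design of Theorem 2 has no diagnostic satisfying (1) and (2).*

By (1), reporting the $\epsilon$-widened intervals only upon approval gives FCR at most $q+3\epsilon$ at every fixed $\beta$. By (2), the diagnostic rarely rejects a procedure that works. If the procedure always selects at least $s^\kappa$ features and is twin-calibrated under $\pi$, its false-alarm probability under $\pi$ is at most $e^{-s^\gamma}$.

Point masses are generators too. The diagnostic therefore approves with probability tending to one along any sequence of $\beta$ for which $|\hat S|\ge s^\kappa$ and $\operatorname{FCP}(y,\beta;0)\le q+o(1)$ with probability tending to one. This applies to TwinPoSI itself.

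## 4 Discussion

Under Assumption 1, agreement between real and synthetic responses is enough to justify twin calibration after arbitrary selection. The exponent $\gamma^*(\kappa)$ describes how much agreement is needed. It also governs the worst-case false-alarm probability of a diagnostic.

The results have three limitations. First, only the coefficient distribution is misspecified; the noise remains Gaussian with known variance. Second, the results concern information rather than computation. Conditioning a twin requires posterior computation, and the diagnostic comes from a minimax argument. Third, sharpness holds in the worst case and at the level of exponents. We do not settle the boundary $\gamma=\gamma^*(\kappa)$. In particular, for $\kappa\le1/2$ we leave open whether a false-alarm probability that tends to zero slowly is attainable.

## Appendix A. Proof of Theorem 1

Fix $\epsilon\in(0,1)$ and let $s$ be large. Positive constants $c,C$ depend only on $\epsilon$ and $C_0$. Put $L=\sqrt{\log p}$ and $d=s\log p$, and note that $e^{CL\log L}=s^{o(1)}$. Let $w_j^\top$ be row $j$ of $W$. Define
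$$
g=\log(f_\nu/f_\pi),\qquad m_\rho(y)=\mathbb E_\rho[X\beta\mid y].
$$
Tweedie's formula gives $\nabla g=m_\nu-m_\pi$.

### A.1 A Pilot Estimator

Suppose that $|T|\le2s$ and $\|v\|_1\le4\|v_T\|_1$. Assumption 1 gives
$$
\|v_T\|_2\le C_0\|Xv\|+\sqrt{2s}\,\eta\|v\|_1\le C_0\|Xv\|+8s\eta\|v_T\|_2 .
$$
Since $s\eta\to0$, every such $v$ satisfies
$$
\|v\|_1\le C\sqrt s\,\|Xv\|. \tag{A.1}
$$

Let $\hat\theta(y)=X\hat b$, where $\hat b$ minimizes $\frac12\|y-Xb\|^2+\lambda\|b\|_1$ with $\lambda=8L$. For $\beta\in\Theta_s$, put
$$
\Delta(z)=\hat\theta(X\beta+z)-X\beta,\qquad \xi=z^\top\Delta-\operatorname{div}\Delta .
$$
Bellec and Zhang (2021) studied the variance of such Stein residuals. We need an exponential moment.

**Lemma 1.** *The map $\Delta$ is 1-Lipschitz. Moreover, $\mathbb E_\beta e^{c\|\Delta\|^2}\le e^{Cd}$ and $\mathbb E_\beta e^{c|\xi|/\sqrt d}\le C$.*

*Proof.* Define
$$
H(z)=\max_v\bigl\{z^\top Xv-\tfrac12\|Xv\|^2-\lambda(\|\beta+v\|_1-\|\beta\|_1)\bigr\}.
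$$
This is the conjugate of a 1-strongly convex function of $Xv$. Hence $H$ is convex, $\nabla H=\Delta$ is 1-Lipschitz, and almost everywhere $\nabla\Delta$ is symmetric with eigenvalues in $[0,1]$. Strong concavity and comparison with $v=0$ give $H\ge\frac12\|\Delta\|^2$. Thus $\sqrt H$ is 1-Lipschitz, and by convexity
$$
z^\top\Delta(z)+\tfrac12\|\Delta(z)\|^2\le H(2z). \tag{A.2}
$$

We next use the usual cone argument (Bickel, Ritov and Tsybakov, 2009). Let $T$ be the support of $\beta$. If $\|X^\top z\|_\infty\le\lambda/2$, the objective defining $H$ is at most
$$
\tfrac32\lambda\|v_T\|_1-\tfrac12\lambda\|v_{T^c}\|_1-\tfrac12\|Xv\|^2 .
$$
This is nonnegative at a maximizer, so (A.1) applies there and gives $H(z)\le Cd$. The event $\|X^\top z\|_\infty\le\lambda/4$ has probability at least $1-2/p$. Therefore both $\sqrt{H(z)}$ and $\sqrt{H(2z)}$ have median at most $C\sqrt d$. Gaussian concentration gives the first moment bound, and also $\mathbb Ee^{cH(2z)/d}\le C$.

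For $|\tau|\le1/2$, the map $z\mapsto z+\tau\Delta(z)$ is a bi-Lipschitz bijection. Also, $\log(1+\tau x)\ge(\tau-\tau^2)x$ for $x\in[0,1]$. A change of variables and (A.2) yield
$$
1=\mathbb E\Bigl[\det(I+\tau\nabla\Delta)\,e^{-\tau z^\top\Delta-\tau^2\|\Delta\|^2/2}\Bigr]
\ge\mathbb E\,e^{-(\tau-\tau^2)\xi-\tau^2H(2z)} .
$$
By Cauchy–Schwarz, $\mathbb Ee^{-(\tau-\tau^2)\xi/2}\le(\mathbb Ee^{\tau^2H(2z)})^{1/2}$. Take $\tau=\pm c/\sqrt d$. ∎

### A.2 Comparing Posterior Means

The mean square of $\nabla g$ measures how fast the divergence changes with the noise level (Verdú, 2010). In $n$ dimensions, a relative change of noise level below $n^{-1/2}$ is undetectable; Dytso et al. (2016) use a related change of measure to study transitions in estimation error. In the next lemma, the pilot estimator replaces $n$ by $d$.

**Lemma 2.** *For all generators and all $\Lambda\ge1$,*
$$
\mathbb E_\nu\bigl[\mathbf 1\{|g|\le\Lambda\}\|\nabla g\|^2\bigr]\le C\Lambda\sqrt d .
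$$

*Proof.* Choose a continuous $\chi$ with $\mathbf 1_{[-\Lambda,\Lambda]}\le\chi\le\mathbf 1_{[-\Lambda-1,\Lambda+1]}$. Set
$$
a(x)=\int_{-\infty}^x\chi(t)\,dt,\qquad b(x)=\int_{-\infty}^xe^t\chi(t)\,dt .
$$
Apply Gaussian integration by parts for fixed $\beta$, and then average over $\beta$:
$$
\mathbb E_\nu[a(g)\xi]=\int f_\nu\,\chi(g)\,\nabla g^\top(\hat\theta-m_\nu),
\qquad
\mathbb E_\pi[b(g)\xi]=\int f_\pi e^g\chi(g)\,\nabla g^\top(\hat\theta-m_\pi).
$$
Integration by parts is valid because $\nabla g$ grows at most linearly. Indeed, Jensen's inequality gives $\|\nabla\log f_\rho\|^2\le-2\log\{(2\pi)^{n/2}f_\rho\}$. Averaging is valid because $\chi(g)\|\nabla g\|^2$ is integrable under both laws: each $\nabla\log f_\rho$ is square integrable under $f_\rho$, and the two densities are comparable where $\chi(g)>0$.

Since $f_\pi e^g=f_\nu$, subtraction cancels the pilot estimator:
$$
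\mathbb E_\nu[\chi(g)\|\nabla g\|^2]=\mathbb E_\pi[b(g)\xi]-\mathbb E_\nu[a(g)\xi].
$$
The last term is $O(\Lambda\sqrt d)$ by Lemma 1, because $0\le a\le2\Lambda+2$. For the other term, use $0\le b(x)\le\min(e^x,e^{\Lambda+1})$. With $B=\sqrt d/c$,
$$
b(g)|\xi|\le B(\Lambda+1)e^g+e^{\Lambda+1}\bigl(|\xi|-B(\Lambda+1)\bigr)_+\le B(\Lambda+1)e^g+Be^{|\xi|/B}.
$$
Now use $\mathbb E_\pi e^g=1$ and Lemma 1. ∎

### A.3 From Moment Generating Functions to Intervals

For a compact interval $I$, let $h_I(x)=(1-\operatorname{dist}(x,I)/\epsilon)_+$. Put $U=100/\epsilon^2$.

**Lemma 3.** *Let $K\ge1$ and $0<u_0\le1$, and let $N$ be the least integer with $5e^K2^{-N}\le\epsilon/4$. Suppose that $\mathbb Ee^{U|Z|}\le e^K$, $\mathbb Ee^{U|Z'|}\le e^K$, and*
$$
|\mathbb Ee^{-uZ}-\mathbb Ee^{-uZ'}|\le(u_0/U)^N\qquad\text{for }u\in[-u_0,u_0].
$$
*Then $|\mathbb Eh_I(Z)-\mathbb Eh_I(Z')|\le\epsilon/2$ for every $I$.*

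*Proof.* The difference $G(u)$ of the two transforms is analytic and bounded by $2e^K$ on the disc $|u|<U$. Its Taylor polynomial $P$ of degree $N$ therefore satisfies $|G(u)-P(u)|\le2e^K(|u|/U)^N$ for $|u|\le U/2$. Bernstein's growth inequality for polynomials states that, for complex $u$,
$$
|P(u)|\le(1+2|u|/u_0)^N\sup_{[-u_0,u_0]}|P| .
$$
Hence, for $|u|\le U/8$,
$$
|G(u)|\le\Bigl(\frac U{2u_0}\Bigr)^N(1+2e^K)\Bigl(\frac{u_0}U\Bigr)^N+2e^K8^{-N}\le\frac\epsilon4 .
$$
As $G(0)=0$, Schwarz's lemma improves this to $|G(u)|\le2\epsilon|u|/U$.

The function $h_I$ is the convolution of an interval indicator with the uniform density on $[-\epsilon/2,\epsilon/2]$. Its Fourier transform at $\omega$ is thus bounded by $\min\{2/|\omega|,4/(\epsilon\omega^2)\}$. Split the inversion integral at $|\omega|=U/8$. The required difference is at most $\frac1{2\pi}\{\epsilon+128/(\epsilon U)\}\le\epsilon/2$. ∎

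Now define $Z_j=w_j^\top(y-X\beta)$ and
$$
M_{\rho,j}(u)=\mathbb E_\rho[e^{-uZ_j}\mid y],\qquad
D_j(y)=\sup_I\bigl|\mathbb E_\nu[h_I(Z_j)\mid y]-\mathbb E_\pi[h_I(Z_j)\mid y]\bigr| .
$$
The value of $D_j$ is unchanged if $Z_j$ is replaced by $w_j^\top X\beta$. Expanding the Gaussian density gives
$$
f_\rho(y+uw_j)=f_\rho(y)\,e^{-u^2\|w_j\|^2/2}M_{\rho,j}(u),
\qquad
g(y+uw_j)-g(y)=\log\frac{M_{\nu,j}(u)}{M_{\pi,j}(u)}. \tag{A.3}
$$
Gaussian concentration gives $\mathbb Ee^{U\max_j|Z_j|}\le e^{CL}$. By Markov's inequality, we can fix $K=CL$ so that
$$
\mathcal G_\rho=\bigl\{y:\mathbb E_\rho[e^{U\max_j|Z_j|}\mid y]\le e^K\bigr\}
$$
satisfies $\mathbb P_\rho(\mathcal G_\rho^c)\le e^{-L}$ for every generator $\rho$.

### A.4 Counting the Coordinates That Disagree

**Proposition 1.** *For $1\le\Lambda\le s$,*
$$
\mathbb E_\nu\bigl[\,|\{j:D_j>\epsilon\}|\;\mathbf 1\{y\in\mathcal G_\nu,\ |g|\le\Lambda\}\bigr]\le e^{CL}\Lambda\sqrt d .
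$$

*Proof.* Let $y\in\mathcal G_\nu$, $|g(y)|\le\Lambda$ and $D_j(y)>\epsilon$. We claim that $|g(y+uw_j)-g(y)|$ reaches $\tau=e^{-CL}$ somewhere on $[-U,U]$, for a suitable $C$. Otherwise, (A.3) gives $\mathbb E_\pi[e^{U|Z_j|}\mid y]\le e^{K+2}$, and $|M_{\nu,j}-M_{\pi,j}|\le2\tau e^K$ on $[-U,U]$. Lemma 3, applied with $K+2$ and $u_0=1$, then contradicts $D_j>\epsilon$.

Consider the segment from $0$ to the nearest $u$ at which the change equals $\tau$. On this segment, $|g|\le\Lambda+1$. By (A.3) and Jensen's inequality, we also have $f_\nu(y+uw_j)\ge e^{-CL}f_\nu(y)$. Put $\tau'=\tau/(2U)$ and
$$
\Phi_j=(w_j^\top\nabla g)^2\,\mathbf 1\{|w_j^\top\nabla g|>\tau'\}.
$$
Derivatives of size at most $\tau'$ account for at most half the change. So the integral of $\Phi_j$ over the segment is at least $\tau\tau'/2$, and
$$
f_\nu(y)\le e^{CL}\int_{-U}^U\bigl(f_\nu\,\mathbf 1\{|g|\le\Lambda+1\}\,\Phi_j\bigr)(y+uw_j)\,du .
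$$
Integrate over the relevant $y$, use translation invariance, and sum over $j$. The expectation in the proposition is at most
$$
e^{CL}\,\mathbb E_\nu\Bigl[\mathbf 1\{|g|\le\Lambda+1\}\sum_j\Phi_j\Bigr].
$$

Suppose first that $\|\nabla g\|^2\le s^{3/2}$. Then fewer than $s^2$ of the $\Phi_j$ are nonzero. Otherwise Assumption 1 would give $s^2\tau'^2\le C_0^2s^{3/2}$, which is false for large $s$. Thus $\sum_j\Phi_j\le C_0^2\|\nabla g\|^2$, and Lemma 2 bounds this part.

On the complement, use $\sum_j\Phi_j\le C_0^2p\|\nabla g\|^2$. Lemma 1 and Jensen's inequality give $\mathbb E_\rho e^{c\|m_\rho-\hat\theta\|^2}\le e^{Cd}$. Since $f_\nu\le e^{\Lambda+1}f_\pi$ on $\{|g|\le\Lambda+1\}$,
$$
\mathbb E_\nu\bigl[\mathbf 1\{|g|\le\Lambda+1\}\,e^{c\|\nabla g\|^2/4}\bigr]\le e^{Cd}.
$$
As $d=o(s^{3/2})$, the complement contributes $O(e^{-cs^{3/2}})$. ∎

The next bound avoids a union bound over $j$. It uses exponential weights that are stable under small changes in the data, as in McSherry and Talwar (2007).

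**Proposition 2.** *For all generators,*
$$
\mathbb P_\nu\Bigl(y\in\mathcal G_\nu\cap\mathcal G_\pi,\ \max_jD_j>\epsilon\Bigr)\le e^{CL\log L}\,\|f_\nu-f_\pi\|_1 .
$$

*Proof.* Let $u_0=L^{-4}$ and $\Gamma=2L^2/\epsilon$, and put $\omega_j=e^{\Gamma D_j}/\sum_ie^{\Gamma D_i}$. Since $pe^{\Gamma\epsilon/2}=e^{\Gamma\epsilon}$, the indices with $D_j>\epsilon/2$ have total weight at least $1/2$ whenever $\max_jD_j>\epsilon$.

Take $y\in\mathcal G_\nu\cap\mathcal G_\pi$ and $|u|\le u_0$. Each posterior at $y+uw_j$ is the corresponding posterior at $y$, tilted by $e^{-uZ_j}$. Jensen's inequality gives
$$
\mathbb E_\rho\bigl[|e^{-uZ_j}-1|\mid y\bigr]\le e^{Ku_0/U}-1=O(L^{-3}).
$$
Thus each posterior moves by $O(L^{-3})$ in total variation, and every $D_i$ changes by $O(L^{-3})$. It follows that
$$
\omega_j(y)\le2\omega_j(y+uw_j),\qquad f_\nu(y)\le2f_\nu(y+uw_j),\qquad M_{\rho,j}(u)\le2 .
$$

Suppose in addition that $D_j(y)>\epsilon/2$. By Lemma 3, the two transforms differ by more than $\tau=(u_0/U)^N\ge e^{-CL\log L}$ somewhere on $[-u_0,u_0]$. By (A.3), $|g(y+uw_j)|\ge\tau/4$ at that point or at $u=0$.

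Each $\log M_{\rho,j}$ is convex and bounded in absolute value by $K$ on $[-U,U]$. Hence $u\mapsto g(y+uw_j)$ is $CL$-Lipschitz on $[-1,1]$. Therefore $|g|\ge\tau/8$ on a subinterval of $[-u_0,u_0]$ of length $c\tau/L$. Using $|f_\nu-f_\pi|=f_\nu|1-e^{-g}|$, we obtain
$$
\omega_j(y)f_\nu(y)\le CL\tau^{-2}\int_{-u_0}^{u_0}\bigl(\omega_j\,|f_\nu-f_\pi|\bigr)(y+uw_j)\,du .
$$
Integrate over these $y$, sum over $j$, and use $\sum_j\omega_j=1$. ∎

### A.5 Completion of the Proof

Let $\mathcal B(y)=\{\beta\in\Theta_s:\|X\beta-\hat\theta(y)\|^2\le Cd\}$. By Lemma 1, we can choose $C$ so that $\mathbb P_\beta(\beta\notin\mathcal B(y))\le e^{-2d}$ for all $\beta\in\Theta_s$. On $\{g\le s\}$ we have $f_\nu\le e^df_\pi$. By Markov's inequality, both posteriors therefore give $\mathcal B(y)$ mass at least $1-\epsilon$ on this event, apart from a set of $\mathbb P_\nu$-probability $o(1)$.

If $v$ is a difference of two elements of $\mathcal B(y)$, then (A.1) gives
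$$
\|(WX-I_p)v\|_\infty\le C\eta\sqrt{sd}=o(1).
$$
So there are numbers $e_j(y)$ with $|w_j^\top X\beta-\beta_j-e_j(y)|\le\epsilon$ throughout $\mathcal B(y)$. When $D_j\le\epsilon$, apply the definition of $D_j$ to $w_j^\top X\beta$ and the interval $I^\epsilon+e_j(y)$. This yields
$$
\mathbb P_\nu(\beta_j\in I\mid y)\le\mathbb P_\pi(\beta_j\in I^{3\epsilon}\mid y)+3\epsilon
$$
for every $I$, and likewise with $\nu$ and $\pi$ exchanged. The twin is thus $(k,4\epsilon)$-faithful if at most $\epsilon k$ indices have $D_j>\epsilon$.

Combine this with Proposition 1, Markov's inequality and $\mathbb P_\nu(g<-\Lambda)\le e^{-\Lambda}$. After replacing $\epsilon$ by $\epsilon/4$, we obtain, for $0<\gamma<\kappa-1/2$,
$$
\sup_{\nu,\pi}\ \mathbb P_\nu\bigl(g\le s^\gamma\text{ and the twin is not }(s^\kappa,\epsilon)\text{-faithful}\bigr)\to0. \tag{A.4}
$$

Now suppose that $\operatorname{KL}(f_\nu\|f_\pi)\le s^\gamma$.

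- If $0\le\gamma<\kappa-1/2$, choose $\gamma'\in(\gamma,\kappa-1/2)$. Since $\mathbb E_\nu g_+\le s^\gamma+1$, we have $\mathbb P_\nu(g>s^{\gamma'})\to0$. Apply (A.4) with $\gamma'$.
- If $\gamma<0$, Pinsker's inequality gives $\|f_\nu-f_\pi\|_1\le2s^{\gamma/2}$. Then $\mathcal G_\nu\cap\mathcal G_\pi\cap\{g\le s\}$ has $\mathbb P_\nu$-probability tending to one. Proposition 2 gives $(1,\epsilon)$-faithfulness with probability tending to one.

Finally, for any fixed $\epsilon'\in(0,\epsilon]$, faithfulness gives $\mathcal R_\nu(y;T_{\pi,q}+\epsilon)\le q+\epsilon'$ with probability tending to one. Taking expectations proves the FCR bound. Faithfulness also gives $\mathcal R_\pi(y;T_{\nu,q-\epsilon}+\epsilon)\le q$, which proves the last assertion. ∎

## Appendix B. Proof of Theorem 2

The construction combines sparse superposition encoding (Joseph and Barron, 2012), random binning (Slepian and Wolf, 1973), and secret sharing along a formula (Shamir, 1979; Benaloh and Leichter, 1990). The formula is a recursive majority of large arity, whose near-maximal noise sensitivity was shown by Mossel and O'Donnell (2003). Elder (2016) earlier used codes to construct difficult priors for adaptive data analysis.

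Notation in this appendix is local, and constants may depend on $q,\kappa,\gamma$. Let $\kappa_0=\max(\kappa,1/2)$, and choose
$$
\kappa_0-\tfrac12<\gamma_0<\min(\gamma,\kappa_0/2),\qquad
\ell=\lceil s^{\kappa_0}\rceil,\qquad a=\frac{s^{\gamma_0}}{\sqrt\ell},\qquad A=\sqrt{\tfrac q2\log s}.
$$
Then $\ell^{-1/2}\ll a\ll1$ and $A=\frac12\sqrt{q\log p}$. Call a quantity *negligible* if it is $O(e^{-cs^{\gamma_0}})$ for some $c>0$. Sums of polynomially many such bounds remain negligible.

### B.1 Blocks

A block $b$ encodes a uniformly random word $x_b\in[s]^\ell$ in $\ell$ groups of $s$ coordinates. In group $i$, the coordinate indexed by the $i$th letter equals $A$, and the others are zero. Given the block's observations $y_b$, put
$$
V_b(x)=-\log\mathbb P(x_b=x\mid y_b),\qquad V_b=V_b(x_b).
$$

The variable $V_b$ is a sum of $\ell$ independent, identically distributed terms. For a group with observations $y_1,\dots,y_s$ and true letter $x$, the term is $\log\sum_ie^{Ay_i}-Ay_x$. It is a $\sqrt2A$-Lipschitz function of the noise. Its derivative in coordinate $x$ is $-A\{1-\mathbb P(x\mid y)\}<0$, so its law is continuous.

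The mutual information in one group is at most $A^2/2$. Hence $\mathbb EV_b\ge(1-q/4)\ell\log s$, and Fano's inequality gives $\mathbb E\,\mathbb P(x\mid y)\le1/2$ for large $s$. The variance of a function of standard Gaussians is at least the squared mean of any partial derivative. Each term thus has variance of order $A^2$ and third absolute central moment $O(A^3)$.

Let $v_1<v_2<v_3<v_4$ be the quantiles of $V_b$ at levels $\frac12-\frac a2$, $\frac12-\frac a6$, $\frac12+\frac a6$ and $\frac12+\frac a2$. The Berry–Esseen theorem gives
$$
v_{i+1}-v_i\asymp As^{\gamma_0},\qquad v_i=\mathbb EV_b+O(As^{\gamma_0}).
$$
Set $N=\lceil e^{(v_1+v_2)/2}\rceil$. Choose a power of two $Q$ such that $NQ$ is within a factor two of $e^{(v_3+v_4)/2}$. Then $\log Q\asymp As^{\gamma_0}$, and
$$
\frac{e^{v_1}}N,\qquad\frac N{e^{v_2}},\qquad\frac{e^{v_3}}{NQ},\qquad\frac{NQ}{e^{v_4}}\qquad\text{are negligible.} \tag{B.1}
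$$
Call the block *good* if $V_b\le v_1$, *bad* if $V_b>v_4$, and *critical* if $v_2<V_b\le v_3$.

### B.2 Trees

Fix a large integer $r$, and let $\vartheta=(2r+1)\binom{2r}r4^{-r}$. Then $2\le\vartheta\le8r$ and $\vartheta\asymp\sqrt r$. Let $D$ be the least integer with $\vartheta^Da>1/(8r)$. Take $J=\lceil\log s\rceil$ complete $(2r+1)$-ary trees of depth $D$, and place an independent block at every leaf.

We have $\vartheta^D\le1/a$. For any fixed $\delta>0$, taking $r$ large therefore makes the number of leaves per tree at most $a^{-2-\delta}$. Since $2\kappa_0-2\gamma_0<1$, for small $\delta$ the number of nonzero coefficients is at most
$$
J\ell a^{-2-\delta}=O\bigl(s^{2\kappa_0-2\gamma_0+\delta}\log s\bigr)\le s/2 .
$$
The blocks occupy at most $p/2$ coordinates. Set all remaining coefficients to zero.

An internal node is *good* if at least $r+1$ children are good, and *bad* if at least $r+1$ are bad. It is *critical* if it has $r$ good children, $r$ bad children and one critical child. A critical root has a unique path of critical nodes to a leaf, which we call *pivotal*.

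At each height, good and bad have equal probability. Let $a_i$ be the probability that a node of height $i$ is neither, and let $c_i$ be the probability that it is critical. The median of $2r+1$ independent uniform variables on $[0,1]$ has density at most $\vartheta$, so $a_i\le\vartheta^ia$. Also, $c_0=a/3$ and $c_{i+1}=\vartheta(1-a_i)^{2r}c_i$. As $\sum_{i<D}a_i\le1/(4r)$,
$$
c_D\ge\frac{\vartheta^Da}3\Bigl(1-2r\sum_{i<D}a_i\Bigr)\ge\frac1{48r}.
$$
Thus, with probability tending to one, some tree has a pivotal leaf.

### B.3 The Generators

Independently of the words and the noise, give each root an independent uniform value in the field $\mathbb F_Q$. Let $F\in\mathbb F_Q^J$ collect these values.

At each internal node, draw a uniform polynomial of degree at most $r$ whose constant term is the node's value. Give its values at $2r+1$ fixed distinct nonzero points to the children. Any $r+1$ of the values at a node and its children determine all the others. The values of any $r$ children are jointly uniform, whatever the value of the node. Write $\sigma_b$ for the value at leaf $b$, called its *share*.

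For each leaf, draw independent uniformly random functions $h_b:[s]^\ell\to[N]$ and $h_b':[s]^\ell\to\mathbb F_Q$. Let
$$
\Omega=\bigl(h_b,\ h_b',\ h_b(x_b),\ \sigma_b+h_b'(x_b)\bigr)_b,\qquad
\pi=\operatorname{Law}(\beta\mid\Omega),\qquad\nu=\operatorname{Law}(\beta\mid\Omega,F).
$$
We fix a value of $(\Omega,F)$ at the end. Since $F$ is a function of $(\beta,\Omega)$, we have $\nu\le\pi/\mathbb P(F\mid\Omega)$. With probability at least $1-Q^{-J}$, it holds that $\mathbb P(F\mid\Omega)\ge Q^{-2J}$. In that case,
$$
\nu\le Q^{2J}\pi\le e^{s^\gamma}\pi. \tag{B.2}
$$

### B.4 Pivotal Words Can Be Decoded with the Secret

At most $e^v$ words satisfy $V_b(x)\le v$. By (B.1), outside a negligible event, no leaf has a word $x\ne x_b$ of either of the following kinds:

- $V_b(x)\le v_1$ and $h_b(x)=h_b(x_b)$;
- $V_b(x)\le v_3$, $h_b(x)=h_b(x_b)$ and $h_b'(x)=h_b'(x_b)$.

Given $(y,\Omega,F)$, decode in four steps.

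1. At each leaf, search for a word with $V_b(x)\le v_1$ that matches $h_b(x_b)$. This finds exactly the words of the good leaves, and hence their shares.
2. Interpolate upward to find the values of all good nodes.
3. Starting from the roots, interpolate downward whenever a node and $r$ of its children are known. This reaches every pivotal leaf.
4. At each leaf with a known share, recover $h_b'(x_b)$. Search for a word with $V_b(x)\le v_3$ that matches both hashes.

Outside the negligible event, every word found is correct, and every pivotal word is found.

### B.5 Pivotal Words Are Hidden from the Twin

**Lemma 4.** *Fix the types of all leaves, and suppose that $B$ is pivotal. Then $\sigma_B$ is uniform and independent of the shares of all other leaves that are not bad.*

*Proof.* Call these other shares *visible*. We first show, by induction on height, that the law of the visible shares below a bad node does not depend on the node's value. This is trivial at a leaf. An internal bad node has at most $r$ children that are not bad, and their values are jointly uniform whatever its own value. The induction hypothesis covers the remaining children.

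Now follow the path from the root to $B$. Suppose that a node on it has a uniform value, independent of the visible shares outside its subtree. This holds at the root. The node's polynomial is then uniform and independent of those shares. So the values at its critical child and its $r$ good children are independent and uniform. The visible shares below its bad children carry no information about the polynomial. The property therefore passes to the critical child, and eventually to $B$. ∎

Fix a leaf $B$, and let $\hat x$ be any guess of $x_B$ based on $(y,\Omega)$ and independent randomness. We claim that
$$
\mathbb P(B\text{ is pivotal and }\hat x=x_B)\quad\text{is negligible.} \tag{B.3}
$$

We use the leftover hash lemma (Håstad et al., 1999) in the following form. Suppose that all atoms of $x$ have mass at most $\alpha$, and that $h$ is an independent uniformly random function into a set of size $M$. Then $(h,h(x))$ is within total variation distance $\frac12\sqrt{M\alpha}$ of $h$ paired with an independent uniform value.

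Apply this at each leaf $b\ne B$, conditionally on $y_b$ and on $b$ being bad. Here $M=NQ$ and $\alpha=e^{-v_4}/\mathbb P(b\text{ is bad}\mid y_b)$. Thus we may replace $(h_b(x_b),h_b'(x_b))$ by a fresh uniform pair whenever $b$ is bad. Each replacement changes the joint law of $y$, $\Omega$, $x_B$ and the types by at most $\sqrt{NQe^{-v_4}}$ in total variation.

After these replacements, the guesser's input depends on the shares only through the leaves that are not bad. On the event that $B$ is pivotal, Lemma 4 lets us also replace $\sigma_B+h_B'(x_B)$ by a fresh uniform value.

The guess now depends only on $y_B$, $h_B(x_B)$ and randomness independent of $(x_B,y_B)$. Given $y_B$ and this randomness, there are at most $N$ possible guesses. Hence $\mathbb P(\hat x=x_B,\ V_B>v_2)\le Ne^{-v_2}$. By (B.1), this proves (B.3).

Take $\hat x$ to be a draw from the posterior under $\pi$. Sum (B.3) over $B$ and apply Markov's inequality. Outside a negligible event, every pivotal word has $\pi$-posterior probability at most $q/2$.

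At most $2^\ell s^{(1-q/2)\ell}$ words agree with $x_b$ in $q\ell/2$ or more positions. Moreover, $\log N\ge(1-q/4)\ell\log s-o(\ell)$. So, outside a negligible event, no such word other than $x_b$ has hash $h_b(x_b)$, at any leaf. The posterior is supported on words with that hash. Therefore the support $S_B$ of each pivotal block satisfies
$$
\frac1\ell\sum_{j\in S_B}\mathbb P_\pi(\beta_j\ne0\mid y)\le\frac q2+\frac q2=q. \tag{B.4}
$$

### B.6 The Procedure

Let $k=\lceil s^\kappa\rceil\le\ell$. Run the decoder of Section B.4, resolving any ambiguity by a fixed convention. If the support of some decoded word satisfies (B.4), take the first such word. Select the $k$ coordinates of its support with the smallest values of $\mathbb P_\pi(\beta_j\ne0\mid y)$. If there is no such word, select $k$ fixed coordinates outside all blocks. In both cases, report $I_j=\{0\}$.

By construction, $\mathcal R_\pi(y;0)\le q$ for every $y$, so $T_{\pi,q}=0$. With probability tending to one, a pivotal word exists, is decoded and satisfies (B.4), and all decoded words are correct. Every selected coefficient then equals $A$.

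By averaging, we can fix a value of $(\Omega,F)$ that satisfies (B.2) and for which the conditional probability of this event tends to one. Given that value, the procedure is a deterministic function of $y$, and $(\beta,y)$ has law $\mathbb P_\nu$. ∎

## Appendix C. Proof of Theorem 3

*(i)* The set of diagnostics is convex and weak-\* compact in $L^\infty(\mathbb R^n)$. Define
$$
\mathcal A_\nu(\psi)=\mathbb E_\nu\bigl[\psi(y)\{\mathcal R_\nu(y;\epsilon)-q\}\bigr]-3\epsilon,
$$
and let $\mathcal C_\pi(\psi)$ be the left side of (2) minus its right side. Both are continuous and affine in $\psi$. We need one $\psi$ at which all these functionals are nonpositive.

By compactness, it suffices to treat finitely many of them. By the minimax theorem for affine functions on compact convex sets (Sion, 1958), it then suffices to treat each convex combination separately. The functional $\mathcal A_\nu$ is affine in $\nu$. The functional $\mathcal C_\pi$ is concave in $\pi$, because
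$$
\mathbb E_\pi\bigl[(\mathcal R_\pi(y;0)-q)_+\bigr]=\int\Bigl(\int\{\operatorname{FCP}(y,\beta;0)-q\}\,\phi(y-X\beta)\,\pi(d\beta)\Bigr)_+dy
$$
is convex in $\pi$. So it suffices to make $\mathcal A_\nu$ and $\mathcal C_\pi$ nonpositive for an arbitrary single pair $(\nu,\pi)$.

For such a pair, take
$$
\psi=\mathbf 1\bigl\{\log(f_\nu/f_\pi)\le s^\gamma,\ \ |\hat S|\ge s^\kappa,\ \ \mathcal R_\pi(y;0)\le q+\epsilon\bigr\}.
$$
Markov's inequality gives $\mathcal C_\pi(\psi)\le0$. Where $\psi=1$ and the twin is $(s^\kappa,\epsilon)$-faithful, we have $\mathcal R_\nu(y;\epsilon)\le q+2\epsilon$. By (A.4), the rest of $\{\psi=1\}$ has $\mathbb P_\nu$-probability at most $\epsilon$ for large $s$, uniformly in the pair and the procedure. Hence $\mathcal A_\nu(\psi)\le0$.

*(ii)* Apply Theorem 2 with an exponent $\gamma'\in(\gamma^*(\kappa),\gamma)$. For its procedure, (2) gives $\mathbb E_\pi[1-\psi]\le e^{-s^\gamma}$. Therefore $\mathbb E_\nu[1-\psi]\le e^{s^{\gamma'}-s^\gamma}\to0$. The $\nu$-average of the left side of (1) then tends to $1-q>3\epsilon$, so (1) fails for some $\beta$. ∎

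## Appendix D. Proof for Example 1

In our units, the LASSO soft-thresholds independent $\mathcal N(\beta_j,1)$ variables at a level $\lambda\sim\sqrt{\log p}$. A zero coefficient is selected with probability $s/\{p(\log p)^{1/4}\}$. The initial intervals use $R=\lceil(\log p)^2\rceil$ bootstrap samples.

Except with probability $O(p^{-c})$, a given signal satisfies $|\hat\beta_j-\lambda/2|\le\lambda/8$. It is then selected in any given synthetic dataset with probability $O(p^{-c})$. Hence all but a fraction $o_{\mathbb P}(1)$ of the signals satisfy this bound and have all $R$ bootstrap estimates equal to zero. Their basic bootstrap interval is the point $2\hat\beta_j$, at distance at least $\lambda/4$ from $\beta_j=3\lambda/2$. These signals make up a fraction $1-o_{\mathbb P}(1)$ of the selected set.

Now consider one calibration twin. The expected number of features with $\hat\beta_j\ne0$ is $O(s)$, and the expected number with $|\hat\beta_j|>5\lambda/8$ is $O(sp^{-c})$. So features with $\hat\beta_j\ne0$ contribute $O_{\mathbb P}(sp^{-c})$ selections.

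Features with $\hat\beta_j=0$ contribute $(1+o_{\mathbb P}(1))s/(\log p)^{1/4}$ selections. All but a fraction $o_{\mathbb P}(1)$ of these have zero bootstrap offsets and a twin estimate of absolute value at most one. They are therefore covered at $t=1$.

The estimated twin FCR at $t=1$ thus tends to zero in mean. With probability tending to one, the TwinPoSI correction is at most $1<\lambda/4$, and so the real FCR tends to one. ∎
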